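# Activation Cones of Mildly Overparameterized ReLU Networks: Global Minima and a Transition at $n=2d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ training inputs in dimension $d$ splits the parameter space of a two-layer ReLU network into finitely many activation cones. It has been open whether most of these cones contain a global minimum of the training loss once the width $m$ exceeds $n/d$, up to logarithmic factors. We answer this question for Gaussian inputs with $n/d\to\rho\neq2$. If $\rho<2$, the answer is yes, with a sharp threshold at $m=2\log_2 n$. If $\rho>2$, the answer is no: almost no cone contains an interpolator until $m$ is linear in $n$, up to logarithmic factors. Linear width suffices at every fixed ratio $n/d$, for all inputs in general position. The transition disappears when cones are weighted by their probability under Gaussian initialization, and the threshold is then $2\log_2 n$ for every $\rho$. The logarithmic upper bounds rest on a halving argument that was introduced to study gradient flow on orthogonal data.

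## 1 Introduction

The training loss of a ReLU network is non-convex and can have spurious local minima (Safran and Shamir, 2018). For two-layer networks, it becomes tractable once we fix the sign of every output weight and the set of inputs on which every neuron is active. Each such choice defines an *activation cone* of parameters, and minimizing the loss over one cone is equivalent to a convex program (Pilanci and Ergen, 2020). Since the cones are finite in number, one can describe the landscape by asking what happens in most of them.

Karhadkar et al. (2024) developed this point of view. They showed that, as soon as the width exceeds $n/d$ and a logarithmic term, most activation patterns admit no spurious differentiable critical point. This does not say that a typical cone contains a good point. They proved that stronger statement for one-dimensional inputs.

For general inputs, Boursier et al. (2026) proved that most cones contain a global minimum when $m\gtrsim\min(n^d,2^n)\log n$. They also showed that exponential width can be necessary under weight decay. For the unregularized loss, they record the following question as open: *does mild overparameterization, $m\gtrsim n/d$, put a global minimum in most cones?* They also leave aside the version in which cones are weighted by their probability at initialization.

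Our starting point is a result on a different subject. Town et al. (2026) showed that gradient flow on orthogonal data recruits neurons one at a time. They bounded the norm of its limit through two observations: each new neuron is active on about half of the points that the earlier ones missed, and a union bound makes this true for every order of recruitment. We apply the same mechanism to a hypothetical certificate that a cone contains no interpolator. When $n>d$, the points newly covered by a neuron are no longer orthogonal to the earlier ones. They are still independent of them, and this turns out to be enough.

**Contributions.** We locate the width at which most cones start to contain a global minimum, when $n$ and $d$ are proportional.

**Theorem 1 (Informal).** *Let the inputs be Gaussian, with $n/d\to\rho$.*

- *If $\rho<2$, most cones contain an interpolator when $m$ is above $2\log_2 n$, and most do not when $m$ is below it.*
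- *If $\rho>2$, most cones contain no interpolator when $m\le n/\log^{16}n$, and most contain one when $m\ge C_\rho n$.*
- *For the cone that contains a Gaussian initialization, the threshold is $2\log_2 n$ for every $\rho$.*

For instance, when $n=3d$, interpolators of logarithmic width exist, yet almost every cone misses them at width $n^{0.99}$. We also show that width $O\big(\frac{n^2}{d}\log\frac{2n}{d}\big)$ suffices for all inputs in general position. For the unregularized loss, this replaces the exponential bound above by a polynomial one.

### 1.1 Related work

**Sampled activation patterns.** Convex reformulations are usually solved on a sample of activation patterns, and each pattern is given to *two* neurons of opposite signs. The attainable outputs then form a linear subspace (Mishkin et al., 2022), so interpolation is a question of rank. Kim and Pilanci (2024) analyzed this paired scheme on Gaussian data. In a typical cone of polynomial width no pattern is repeated. The attainable outputs then form only a convex cone, and Corollary 1 shows that full rank does not imply interpolation.

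**Logarithmic width.** On orthogonal data, a cone contains an interpolator exactly when every point with a non-zero label activates a neuron of the matching sign. This covering condition underlies the results of Town et al. (2026), and those of Dana et al. (2025) for random inputs with $d\gtrsim n^2$. Our results determine when covering still gives the right threshold for $n>d$.

**Cells of hyperplane arrangements.** The ratio $n/d=2$ is the capacity of the perceptron (Cover, 1965). The expected statistical dimension of a uniformly chosen cell changes order at the same ratio (Godland et al., 2022). We index cells by projecting a generic point onto them, as Klivans and Swartz (2011) do, and derive a finer description of their shape. Treating concentrated and spread vectors separately is a standard device of random matrix theory (Rudelson and Vershynin, 2008).

## 2 Setting

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, with $n\ge d\ge2$, and let $y\in\mathbb R^n$ be the labels. With $\sigma(t)=\max(t,0)$, the outputs and the loss of the network $\theta=(a_j,w_j)_{j\in[m]}$ are
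$$f_\theta=\sum_{j=1}^m a_j\,\sigma(Xw_j),\qquad \mathcal L(\theta)=\frac1{2n}\|f_\theta-y\|^2 .$$
We call $\theta$ an *interpolator* if $f_\theta=y$. The inputs are always in *general position*, meaning that any $d$ of them are linearly independent. Most of our results use a stronger assumption.

**Assumption 1.** The entries of $X$ are independent standard Gaussians, and $n,d\to\infty$ with $n/d\to\rho\in[1,\infty)$. The labels are an arbitrary measurable function of $X$.

**Cells and cones.** A *cell* is the closure of a connected component of $\mathbb R^d\setminus\bigcup_i x_i^\perp$. By Cover (1965), the number of cells is
$$N=N(n,d)=2\sum_{k=0}^{d-1}\binom{n-1}{k}.$$
A cell has a sign vector $s\in\{\pm1\}^n$ and an active set $A=\{i: s_i=1\}$. With $S=\operatorname{diag}(s)$ and $D=(\mathrm{Id}+S)/2$, it equals $K=\{u: SXu\ge0\}$, and $\sigma(Xu)=DXu$ on $K$.

An *activation cone* is given by cells $K_1,\dots,K_m$ and signs $\tau_1,\dots,\tau_m\in\{\pm1\}$. It consists of all $\theta$ with $w_j\in K_j$ and $\tau_ja_j\ge0$ for every $j$. These are the closures of the non-empty cones of Boursier et al. (2026), apart from the degenerate pattern realized only by $w_j=0$. Substituting $u_j=|a_j|w_j$, the outputs attained in the cone are
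$$\mathcal Y=\Big\{\sum_{j=1}^m\tau_jD_jXu_j:\ u_j\in K_j\Big\}.$$

**Two measures.** Given $X$, we draw the signs uniformly and the cells identically, all independently.

- Under the *counting measure*, each $K_j$ is uniform among the $N$ cells. Probabilities given $X$ are then fractions of cones.
- Under the *Gaussian measure*, $K_j$ is the cell containing a standard Gaussian vector. This is the cone of a random initialization.

"With high probability" means with probability tending to one over $X$ and the cone. By Markov's inequality, the exceptional cones then have measure $o(1)$ for all but an $o(1)$ proportion of the datasets.

## 3 Certificates

The set $\mathcal Y$ is a polyhedral cone. Hence $y\notin\mathcal Y$ exactly when there is a *certificate* $\lambda\in\mathbb R^n$ with $\lambda^\top y>0$ and $\lambda^\top z\le0$ on $\mathcal Y$. By Farkas' lemma, the second condition reads
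$$X^\top(\tau_jD_j\lambda+S_j\mu_j)=0\quad\text{for some }\mu_j\ge0,\qquad j\in[m].\tag{1}$$

Without the multipliers $\mu_j$, each neuron would impose $d$ linear equations on $\lambda$, which suggests the threshold $n/d$. The question is how many of these equations $\mu_j$ can absorb. Pairing (1) with a unit vector $v_j\in K_j$ gives
$$\mu_j^\top|Xv_j|=-\tau_j\lambda^\top\sigma(Xv_j).$$
The left side is non-negative, while the random signs make the right side small on average over $j$. So $\mu_j$ is small, except on inputs that are nearly orthogonal to $v_j$.

If the cell contains a point with few such inputs, then $\mu_j$ is nearly sparse and most equations survive. This happens under the Gaussian measure, and under the counting measure when $\rho<2$. When $\rho>2$, most cells are so thin that each of their points is nearly orthogonal to about $d$ inputs. The neuron then behaves like a fixed feature, and about $n$ such features are needed.

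In both cases we need to know that different inputs are activated nearly independently. For the counting measure, this holds without any randomness in the data.

**Proposition 1.** *For all inputs in general position, the sign vector $s$ of a uniformly random cell satisfies $\mathbb E[ss^\top]\preceq\frac nd\,\mathrm{Id}$.*

## 4 Logarithmic threshold

**Theorem 2.** *Under Assumption 1, fix $\gamma\in(0,1)$. Draw the cone from the Gaussian measure, or from the counting measure if $\rho<2$.*

*(i) If $m\ge(2+\gamma)\log_2n$, then with high probability the following holds for all $y\in\mathbb R^n$ at once. The cone contains an interpolator $\theta$, and $\|\theta\|^2\le C_{\rho,\gamma}\|\theta'\|^2$ for every interpolator $\theta'$ of any width.*

*(ii) If $m\le(2-\gamma)\log_2n$ and no label is zero, then with high probability the cone contains no interpolator.*

The threshold is the width at which every input first activates a neuron of each sign, exactly as for orthogonal data. When $\mathcal Y=\mathbb R^n$, the interior of the cone contains interpolators too: start from interior points $u_j\in K_j$ and add a representation of the residual.

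**Sketch of Proof.** Suppose that a unit vector $\lambda$ nearly satisfies (1).

- *Sparse multipliers.* The averaging of Section 3 replaces most $\mu_j$ by sparse vectors.
- *Halving.* Suppose that the small coordinates of $\lambda$ carry substantial mass. We recruit $O(\rho)$ neurons, each active on about half of the mass that its predecessors missed. Every recruit brings fresh rows of $X$, so its $d$ equations are independent of the earlier ones. The resulting probability survives a union bound over $\lambda$ and over all possible sequences of recruits.
- *Covering.* Otherwise $\lambda$ is concentrated on few inputs. These are well conditioned, so the covering argument for orthogonal data applies.

## 5 Linear threshold

**Theorem 3.** *Under Assumption 1, let $\rho>2$, $y\ne0$ and $m\le n/\log^{16}n$. With high probability, a cone drawn from the counting measure contains no interpolator.*

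By Theorem 2 for the Gaussian measure, the minimum of the loss is zero once $m\ge(2+\gamma)\log_2 n$. Theorem 3 therefore gives a negative answer to the question of the introduction. It also shows that, in this range, spurious differentiable critical points are absent from a typical cone only because all critical points are.

**Corollary 1.** *In the setting of Theorem 3, suppose also that $m\ge(2+\gamma)\log_2n$. With high probability, the matrix $[D_1X,\dots,D_mX]$ has rank $n$, and the interior of the cone contains no critical point of $\mathcal L$.*

**Sketch of Proof of Theorem 3.** A typical cell lies close to one ray. Its deviation from that ray has two parts. One has length about $d^{-1/3}$ and lies in a subspace of dimension about $d^{2/3}$. The other lies in the convex hull of $2d$ short vectors. Proposition 1 controls both parts, and it follows that the Hebbian sum $\sum_j\tau_js_j$ is strongly correlated with every element of $\mathcal Y$. This sum is only weakly correlated with $y$, which does not depend on the signs.

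Theorem 3 is tight up to its logarithmic factor, by the following result.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all inputs in general position. If $m\ge C\frac{n^2}{d}\log\frac{2n}{d}$, then all but a $2^{-n}$ fraction of the cones contain an interpolator for every $y\in\mathbb R^n$.*

## 6 Conclusion

On Gaussian data, mild overparameterization puts a global minimum in most activation cones below $n=2d$, and fails to do so above. Beyond this ratio, counting cones and sampling an initialization give very different pictures of the landscape.

We have not treated the critical ratio $\rho=2$, and we expect the factor $\log^{16}n$ to be removable. Theorems 2 and 3 also require $n/d$ to stay bounded. Finally, our results describe the landscape only. Gradient flow can leave its initial cone, so Theorem 2 is not a convergence guarantee.

# Appendix

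## A Technical background

We use the following standard facts. Here $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$ is the Gaussian width.

**(F1) Moreau's decomposition.** Let $\Pi_K$ be the projection onto a cell $K$. Every $z\in\mathbb R^d$ can be written $z=\Pi_Kz-X^\top S\mu$, with $\mu\ge0$ and $\mu_i\,x_i^\top\Pi_Kz=0$ for all $i$. Moreover, $\|\Pi_Kz\|=\max\{\langle z,u\rangle:u\in K,\ \|u\|\le1\}$.

**(F2) Gaussian matrices** (Vershynin, 2018, Chapter 4, with a union bound over supports). Under Assumption 1 there are $M\ge1$ and $\delta\in(0,1/8]$, depending only on $\rho$, such that the following holds with probability $1-e^{-\Omega(d)}$. We have $\|X\|\le M\sqrt d$, and $\|X^\top\nu\|\ge\frac12\sqrt d\,\|\nu\|$ for all $\nu$ with at most $2\delta d$ non-zero entries.

**(F3) Escape theorem** (Gordon, 1988). If $T$ is a closed subset of the unit sphere of $\mathbb R^n$, then $\min_{\mu\in T}\|X^\top\mu\|\ge\sqrt{d-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$.

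**(F4) Bernstein's inequality** (Tropp, 2012). Let $Y_j\in\mathbb R^d$ be independent and centered, with $\|Y_j\|\le B$ and $\sum_j\mathbb E\|Y_j\|^2\le V$. For $L>0$, we have $\|\sum_jY_j\|\le\sqrt{LV}+LB$ with probability at least $1-(d+1)e^{-L/2}$.

**(F5) Uniform deviations** (symmetrization, contraction and Gaussian concentration; Ledoux and Talagrand, 1991). Let $T=-T$ be compact with radius $R$, and let $g_1,\dots,g_q$ be independent standard Gaussian vectors. With probability at least $1-e^{-t^2/2}$,
$$\sup_{z\in T}\Big|\frac1q\sum_{i=1}^q\sigma(g_i^\top z)-\frac{\|z\|}{\sqrt{2\pi}}\Big|\le\frac{4w(T)+Rt}{\sqrt q}.$$

**(F6) $\varepsilon$-nets** (Haussler and Welzl, 1987). Take at least $C\frac np\log\frac2p$ independent samples from a distribution on $\mathbb R^n$. With probability at least $1-2^{-n}$, they meet every open linear half-space of measure at least $p$.

**(F7) Counting regions** (Zaslavsky, 1975; it follows by adding hyperplanes one at a time). Let $W$ be open and convex. Take finitely many hyperplanes, such that any of them with a common point in $W$ have independent normals. The number of regions into which they cut $W$ equals the number of subfamilies, including the empty one, whose intersection meets $W$.

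## B Recap of notations

| Symbol | Meaning |
|---|---|
| $K_j,\ \tau_j$ | cell and output sign of neuron $j$ |
| $s_j,\ A_j$ | sign vector and active set of $K_j$ |
| $S_j,\ D_j$ | $\operatorname{diag}(s_j)$ and $(\mathrm{Id}+S_j)/2$ |
| $\Sigma$ | $\mathbb E[s_js_j^\top\mid X]$ |
| $\lambda_U$ | $\lambda$ with its entries outside $U$ set to zero |
| $X_I$ | the rows of $X$ indexed by $I$ |

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$ and $\gamma$, and $n$ is large.

## C Proof of Theorem 2

### C.1 Fresh rows

Let $k=\lceil4\rho\rceil+1$, so that $n\le kd/4$. The next lemma holds for all sequences of sets at once. The sets may therefore depend on $X$ and on $\lambda$.

**Lemma 1.** *For every $\beta>0$ there is $\varepsilon>0$ such that the following holds with high probability. Let $T\subseteq[n]$ with $|T|\le2\delta d$, let $B_1,\dots,B_k\subseteq[n]\setminus T$, and let $\|\lambda\|\le1$ satisfy*
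$$\|\lambda_{B_l\setminus(B_1\cup\dots\cup B_{l-1})}\|\ge\beta\qquad\text{for all }l\in[k].\tag{2}$$
*Then $\max_l\|X^\top(\lambda_{B_l}+\nu_l)\|\ge\varepsilon\sqrt d$ for all vectors $\nu_1,\dots,\nu_k$ supported on $T$.*

*Proof.* Take $\varepsilon\le1$. On the event (F2), any counterexample has $\|\nu_l\|\le2(\varepsilon+M)\le4M$.

Fix the sets, which can be chosen in at most $2^{(k+1)n}$ ways. Take a maximal $(\varepsilon/M)$-separated subset of the vectors $\lambda$ in the unit ball that satisfy (2). Do the same for each $\nu_l$ in the ball of radius $4M$. Since $n+k|T|\le kd/2$, this gives at most $(9M^2/\varepsilon)^{kd/2}$ tuples. On the event (F2), a counterexample yields one of these tuples with
$$\|X^\top(\lambda_{B_l}+\nu_l)\|\le3\varepsilon\sqrt d\qquad\text{for all }l\in[k].$$

Fix a tuple, and condition on the rows in $T\cup B_1\cup\dots\cup B_{l-1}$. This determines the first $l-1$ of these vectors. By (2), the $l$-th is Gaussian with covariance at least $\beta^2\,\mathrm{Id}$, so its density is at most $(2\pi\beta^2)^{-d/2}$. The ball of radius $3\varepsilon\sqrt d$ has volume at most $(18\pi e\,\varepsilon^2)^{d/2}$, and hence conditional probability at most $(5\varepsilon/\beta)^d$.

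The union bound gives the probability
$$2^{(k+1)n}\,(9M^2/\varepsilon)^{kd/2}\,(5\varepsilon/\beta)^{kd},$$
which is at most $2^{-d}$ when $\varepsilon$ is a small enough constant. ∎

### C.2 Typical cones

Under both measures, on the event (F2),
$$\|\Sigma\|_F^2\le Cd.\tag{3}$$
For the counting measure, this follows from Proposition 1 and $\operatorname{tr}\Sigma=n$. For the Gaussian measure, $\Sigma_{ii'}$ equals $\frac2\pi\arcsin$ of the cosine between $x_i$ and $x_{i'}$. Since $\|x_i\|\ge\sqrt d/2$, this gives $|\Sigma_{ii'}|\le4|x_i^\top x_{i'}|/d$, and we conclude with $\|XX^\top\|_F^2\le M^4d^3$.

**Lemma 2.** *Let $m\ge(2+\gamma)\log_2n$. There is $\kappa=\kappa(\gamma)\in(0,1)$ such that, for every fixed $\zeta>0$, under either measure and for every $\rho$, with high probability:*

- **(a)** *for each $i\in[n]$ and each sign, at least $\kappa m$ neurons of that sign have $i\in A_j$;*
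- **(b)** *$\sum_j\langle s_j,p\rangle^2\le\zeta md\,\|p\|^2$ for all $p\in\mathbb R^n$.*

*Suppose moreover that the measure is Gaussian or that $\rho<2$. Then for every $\eta>0$ there is $b>0$, independent of $\zeta$, such that with high probability there are unit vectors $v_j\in K_j$ satisfying:*

- **(c)** *$\|\sum_j\tau_j\sigma(Xv_j)\|\le\zeta m\sqrt d$;*
- **(d)** *all but $\kappa m/8$ neurons have at most $\eta d$ indices $i$ with $|x_i^\top v_j|<b$.*

*Proof.* We condition on $X$ satisfying (F2).

(a) Let $m'=\lceil m(1+\gamma/4)/(2+\gamma)\rceil$, so that $m'\ge(1+\gamma/4)\log_2n$ and $m\le4m'$. With high probability, there are at least $m'$ neurons of each sign. Both measures are invariant under $K\mapsto-K$, so these neurons are active on a given input independently with probability $1/2$. Fewer than $\kappa m$ of them are active with probability at most $2^{-m'(1-H_2(4\kappa))}$, where $H_2$ is the binary entropy. For small $\kappa$ this is at most $n^{-1-\gamma/8}$, and a union bound applies.

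(b) By (3), $\mathbb E\|\sum_js_js_j^\top\|_F^2\le mn^2+Cm^2d=o(m^2d^2)$. Apply Markov's inequality.

(c) Under the Gaussian measure, let $v_j$ be the normalized Gaussian vector that defines $K_j$. Under the counting measure, let $v_j$ be the unit vector of $K_j$ that maximizes $\min_i|x_i^\top v_j|$. The signs are independent of these vectors, so $\mathbb E\|\sum_j\tau_j\sigma(Xv_j)\|^2\le mM^2d=o(m^2d)$.

(d) By the law of large numbers, it suffices that each neuron is exceptional with probability at most $\kappa/16$ given $X$.

Under the Gaussian measure, a coordinate of $v_j$ has density at most $\sqrt{d/(2\pi)}$. Hence $\mathbb P(|x_i^\top v_j|<b)\le2b$, and a neuron is exceptional with probability at most $2bn/(\eta d)$. We take $b$ small.

Now consider the counting measure with $\rho<2$, and let $X$ be random again. For fixed $s\in\{\pm1\}^n$, the matrix $SX$ is Gaussian. The non-negative unit vectors have Gaussian width at most $\sqrt{n/2}$. So by (F3), with probability $1-e^{-cd}$, we have $\|X^\top S\mu\|\ge c\sqrt n\,\|\mu\|$ for all $\mu\ge0$. On that event, the minimax theorem gives
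$$\max_{\|v\|\le1}\min_is_ix_i^\top v=\min_{\mu\ge0,\ \|\mu\|_1=1}\|X^\top S\mu\|\ge c.$$
By Markov's inequality, with high probability over $X$, all but $o(2^n)$ sign vectors are cells with this margin. Taking $b\le c$ proves (d). ∎

### C.3 Halving and covering

With $\kappa$ from Lemma 2, set
$$\vartheta=\frac{\sqrt\kappa}{8M},\qquad\beta^2=\frac{\vartheta^2}{2\cdot4^{k}},\qquad\eta=\frac{\delta\beta^2}{2k}.$$
Let $\varepsilon\le\vartheta$ be given by Lemma 1, and $b$ by Lemma 2. Finally, choose $\zeta>0$ such that
$$\zeta\le\frac{\delta\beta^2}{4},\qquad\zeta\Big(1+\frac{16M}{\kappa b\sqrt\eta}\Big)<\varepsilon.\tag{4}$$

**Proposition 2.** *Assume (F2), the conclusion of Lemma 1, and items (a) and (b) of Lemma 2. Let $G\subseteq[m]$ satisfy $|G|\ge(1-\kappa/4)m$. For $j\in G$, let $\nu_j\ge0$ have at most $2\eta d$ non-zero entries. Then no unit vector $\lambda$ satisfies*
$$\|X^\top(\tau_jD_j\lambda+S_j\nu_j)\|<\varepsilon\sqrt d\qquad\text{for all }j\in G.\tag{5}$$

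*Proof.* Suppose that $\lambda$ does. Call $\|\lambda_U\|^2$ the *mass* of a set $U$. Let $H=\{i:\lambda_i^2>1/(\delta d)\}$, so that $|H|\le\delta d$.

*Step 1: the complement of $H$ has mass less than $\vartheta^2$.* Consider any $U\subseteq H^c$ of mass $\omega\ge2\beta^2$. Put $p_i=\lambda_i^2$ on $U$ and $p_i=0$ elsewhere, so that $\|p\|^2\le\omega/(\delta d)$. By (b) and (4), the number of neurons with $|\langle s_j,p\rangle|>\omega/2$ is at most $4\zeta m/(\delta\omega)\le m/2$. Hence there is $j\in G$ for which both $U\cap A_j$ and $U\setminus A_j$ have mass at least $\omega/4$.

Suppose now that $U_0=H^c$ has mass at least $\vartheta^2$. Applying this observation $k$ times gives $j_1,\dots,j_k\in G$ and sets $U_l=U_{l-1}\setminus A_{j_l}$, such that $U_l$ and $U_{l-1}\cap A_{j_l}$ have mass at least $\vartheta^24^{-l}\ge2\beta^2$.

Let $T$ be the union of $H$ and the supports of $\nu_{j_1},\dots,\nu_{j_k}$. Then $|T\setminus H|\le2k\eta d=\delta\beta^2d$. So $|T|\le2\delta d$, and $T\setminus H$ has mass at most $\beta^2$. The sets $B_l=A_{j_l}\setminus T$ therefore satisfy (2). Moreover, $D_{j_l}\lambda+\tau_{j_l}S_{j_l}\nu_{j_l}$ is the sum of $\lambda_{B_l}$ and a vector supported on $T$. Lemma 1 now contradicts (5).

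*Step 2: the set $H$ has mass at most $1/3$.* For $j\in G$, let $r_j=\tau_jD_j\lambda_H+S_j\nu_j$. By (5) and Step 1, $\|X^\top r_j\|\le2M\vartheta\sqrt d$. Since $r_j$ has at most $2\delta d$ non-zero entries, (F2) gives $\|r_j\|^2\le16M^2\vartheta^2=\kappa/4$.

If $i\in H\cap A_j$ and $\tau_j=\operatorname{sign}\lambda_i$, then the $i$-th entry of $r_j$ is at least $|\lambda_i|$. By (a), for each $i\in H$ this happens for at least $3\kappa m/4$ neurons of $G$. Hence
$$\tfrac34\kappa m\,\|\lambda_H\|^2\le\sum_{j\in G}\|r_j\|^2\le\tfrac14\kappa m .$$

The two steps give $\|\lambda\|^2\le\vartheta^2+1/3<1$, a contradiction. ∎

### C.4 Proof of item (i)

We work on the events of (F2) and Lemmas 1 and 2. We claim that the compact convex set
$$\Big\{\sum_j\tau_jD_jXu_j:\ u_j\in K_j,\ \sum_j\|u_j\|\le1\Big\}$$
contains the centered ball of radius $\zeta\sqrt d$.

Otherwise, separation gives a unit vector $\lambda$ with $\tau_j\lambda^\top D_jXu\le\zeta\sqrt d\,\|u\|$ for all $j$ and all $u\in K_j$. By (F1), there are $\mu_j\ge0$ with
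$$\|X^\top(\tau_jD_j\lambda+S_j\mu_j)\|\le\zeta\sqrt d.\tag{6}$$
Take the inner product of this vector with $v_j$, sum over $j$, and use (c). This yields $\sum_j\mu_j^\top|Xv_j|\le2\zeta m\sqrt d$.

Let $G$ consist of the neurons that are not exceptional in (d) and satisfy $\mu_j^\top|Xv_j|\le16\zeta\sqrt d/\kappa$. Then $|G|\ge(1-\kappa/4)m$.

Fix $j\in G$. The entries of $\mu_j$ at the indices with $|x_i^\top v_j|\ge b$ sum to at most $Q=16\zeta\sqrt d/(\kappa b)$. Form $\nu_j$ by keeping the $\lfloor\eta d\rfloor$ largest of them, together with all entries at the indices with $|x_i^\top v_j|<b$. Then $\nu_j$ has at most $2\eta d$ non-zero entries. Every discarded entry is at most $Q/(\eta d)$, so $\|\mu_j-\nu_j\|\le Q/\sqrt{\eta d}$. By (4) and (6), inequality (5) holds. This contradicts Proposition 2 and proves the claim.

So every $y$ equals $\sum_j\tau_j\sigma(Xu_j)$, with $u_j\in K_j$ and $\sum_j\|u_j\|\le\|y\|/(\zeta\sqrt d)$. Set $a_j=\tau_j\|u_j\|^{1/2}$ and $w_j=u_j/\|u_j\|^{1/2}$, with $w_j=0$ if $u_j=0$. This is an interpolator in the cone, and $\frac12\|\theta\|^2\le\|y\|/(\zeta\sqrt d)$. Any interpolator $\theta'$ satisfies
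$$\|y\|\le\|X\|\sum_j|a_j'|\,\|w_j'\|\le\tfrac12M\sqrt d\,\|\theta'\|^2 .$$
The result follows with $C_{\rho,\gamma}=M/\zeta$. ∎

### C.5 Proof of item (ii)

Condition on $X$ satisfying (F2). By symmetry, we may assume that the set $P$ of positively labeled inputs has at least $n/2$ elements. With high probability, the number $m_+$ of positive neurons is at most $(1-\gamma/4)\log_2n$. Condition on such signs.

Let $Z$ count the inputs of $P$ on which no positive neuron is active. If $Z>0$, the cone contains no interpolator. A neuron is inactive on both $i$ and $i'$ with probability $(1+\Sigma_{ii'})/4$, so
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\frac1{|P|^2}\sum_{i,i'\in P}(1+\Sigma_{ii'})^{m_+}.$$
The pairs with $|\Sigma_{ii'}|\le\log^{-2}n$ contribute at most $1+o(1)$. By (3), there are at most $Cd\log^4n$ other pairs, and they contribute at most $C2^{m_+}n^{-1}\log^4n=o(1)$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

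## D Proof of Theorem 3

In this section $\rho>2$, and cells are uniform. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every fixed $A$. All such bounds below are uniform in the indices involved, so we may intersect polynomially many of these events. Set
$$L=\log^2n,\qquad J=\lceil d^{2/3}L^2\rceil .$$

### D.1 Indexing the cells

Let $g\in\mathbb R^d$ be a standard Gaussian vector, independent of everything else. Call a cell $K$ *visible* if $\Pi_Kg\ne0$. At least one of $K$ and $-K$ is visible. Define the *axis* of $K$ by $v(K)=\Pi_Kg/\|\Pi_Kg\|$ if $K$ is visible, and by $v(K)=-v(-K)$ otherwise.

Let $\mathcal I$ be the family of subsets of $[n]$ with at most $d-1$ elements. Pascal's rule gives $|\mathcal I|\le N$. For $I\in\mathcal I$, write
$$g=p_I-\sum_{i\in I}\alpha_ix_i,\qquad p_I\in\ker X_I.\tag{7}$$
Almost surely, $x_i^\top p_I\ne0$ for all $I\in\mathcal I$ and all $i\notin I$.

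For a visible cell $K$, apply (F1) to $g$, and let $I=I(K)$ be the support of $\mu$. The non-zero vector $\Pi_Kg$ lies in $\ker X_I$. Hence $I\in\mathcal I$, $\Pi_Kg=p_I$, and
$$s_i=\operatorname{sign}\alpha_i\ \ (i\in I),\qquad s_i=\operatorname{sign}(x_i^\top p_I)\ \ (i\notin I).\tag{8}$$
So $I(K)$ determines $K$. Given $(X,g)$, a uniform cell is thus visible with a prescribed index with probability at most $1/N\le1/|\mathcal I|$.

This gives a *transfer principle*. Suppose that a property of $(X,g,I)$ is overwhelming when $I$ is uniform in $\mathcal I$ and independent of $(X,g)$. Then, for a uniform cell $K$, it holds overwhelmingly for the index of each visible cell among $\pm K$. The same applies to pairs of independent cells.

### D.2 The shape of a typical cell

**Lemma 3.** *Let $K$ and $K'$ be independent uniform cells, with axes $v$ and $v'$. The following hold overwhelmingly.*

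1. *$\|\sigma(Xv)\|_1\ge n/6$.*
2. *$|\langle v,v'\rangle|\le C\sqrt{L/d}$.*
3. *There are a subspace $E$ of dimension at most $3J$, and at most $d$ vectors $\xi_i$ of norm at most $C/L^2$, all determined by $(X,g,K)$, such that every unit vector $u\in K$ has an orthogonal decomposition*
$$u=tv+h+e,\qquad 0<t\le1,\quad h\in E,\quad\|h\|\le CJ/d,\quad e\in\operatorname{conv}\{\pm\xi_i\}.$$

*Proof.* We use the transfer principle. Items 2 and 3 are unchanged when a cell and its axis are both negated, and we prove item 1 for both $\pm v$. So we may assume that the cells are visible, and compute probabilities for independent uniform indices $I$ and $I'$, with $v=p_I/\|p_I\|$.

Let $\ell=d-|I|$. For $r<d$ we have $\binom n{r-1}/\binom nr\le d/(n-d)$, and this tends to $1/(\rho-1)<1$. Hence $\ell\le L$ overwhelmingly. We fix such a set $I$.

*Item 1.* Given $(X_I,g)$, the numbers $x_i^\top v$ with $i\notin I$ are independent standard Gaussians, and there are at least $n/2$ of them. Their positive and negative parts have mean $1/\sqrt{2\pi}>1/3$. Gaussian concentration gives the claim for $\pm v$.

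*Item 2.* Given the sizes of the two sets, $|I\cap I'|$ is hypergeometric with mean at most $d/2$. So it is overwhelmingly at most $3d/4$. Given $(X_{I'},g)$, the space $\ker X_I$ is a uniformly random $\ell$-dimensional subspace of $\ker X_{I\cap I'}$. The latter has dimension at least $d/4$ and contains $v'$. The projection of $v'$ onto $\ker X_I$ therefore has norm at most $C\sqrt{L/d}$ overwhelmingly. The claim follows because $v\in\ker X_I$.

*Item 3, constraints in $I$.* Since $\|p_I\|^2\sim\chi^2_\ell$, we have $\|p_I\|\le C\sqrt L$ overwhelmingly. Transferring this to both $K$ and $-K$ and using (F1), we get $|\langle g,u\rangle|\le C\sqrt L$ for all unit $u\in K$. By (7) and (8), every such $u$ satisfies
$$\sum_{i\in I}|\alpha_i|\,|x_i^\top u|=\langle p_I-g,u\rangle\le C\sqrt L.\tag{9}$$

The law of $\alpha\in\mathbb R^I$ is rotation invariant, because the law of $X_I$ is invariant under left multiplication by orthogonal matrices. A coordinate $\alpha_i$ is a standard Gaussian divided by the distance from $x_i$ to the span of the other rows of $X_I$. That distance is an independent $\chi_{\ell+1}$ variable. A rotation invariant law is determined by one marginal, so $\alpha$ is distributed as a standard Gaussian vector divided by an independent $\chi_{\ell+1}$ variable.

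Overwhelmingly, this denominator is at most $C\sqrt L$, and at most $J$ entries of the numerator are below $J/(2d)$ in absolute value. So $|\alpha_i|\ge cJ/(d\sqrt L)$ outside a set $I_0$ of at most $J$ indices.

Let $I_0'$ consist of the first $J$ elements of $I$, and put $I_1=I\setminus(I_0\cup I_0')$. By (9),
$$\|X_{I_1}u\|_1\le R:=CLd/J\qquad\text{for all unit }u\in K.$$
The $i$-th column of the pseudoinverse $X_{I_1}^\dagger$ has norm equal to the reciprocal of the distance from $x_i$ to the span of the other rows in $I_1$. This distance is at least the distance from $x_i$ to the span of the other rows in the deterministic set $I\setminus I_0'$. The latter is a $\chi_{J+\ell+1}$ variable, and is overwhelmingly at least $\sqrt J/2$ for all $i\in I\setminus I_0'$.

Let the $\xi_i$ be the columns of $RX_{I_1}^\dagger$. Then $\|\xi_i\|\le CLd/J^{3/2}\le C/L^2$. Let $E=\ker X_{I_1}\cap v^\perp$, which has dimension at most $2J+\ell\le3J$. Every unit $u\in K$ decomposes orthogonally as $tv+h+e$, with $h\in E$ and $e=X_{I_1}^\dagger X_{I_1}u\in\operatorname{conv}\{\pm\xi_i\}$.

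*Item 3, constraints outside $I$.* It remains to bound $h$. Condition on $(X_I,g)$, which determines $v$, $E$ and the $\xi_i$. For $i\notin I$, let $g_i$ be the projection of $-s_ix_i$ onto $v^\perp$, with $s_i$ as in (8). These are independent standard Gaussian vectors of $v^\perp$, and they are independent of the numbers $x_i^\top v$.

Let $q=6400J$, and let $F$ consist of the $q$ indices $i\notin I$ with the smallest values of $|x_i^\top v|$. There are at least $d$ indices outside $I$, and $\mathbb P(|x_i^\top v|\le a)\ge a/3$ for $a\le1$. By Chernoff's bound, overwhelmingly $|x_i^\top v|\le6q/d$ on $F$.

Set $r=30q/d$ and
$$T=\{h+e:\ h\in E,\ \|h\|\le r,\ e\in\operatorname{conv}\{\pm\xi_i\}\}.$$
This set has radius at most $r+C/L^2$, and $w(T)\le r\sqrt{3J}+CL^{-2}\sqrt{\log d}$. Apply (F5) with $t=\sqrt L$. Overwhelmingly,
$$\frac1q\sum_{i\in F}\sigma(g_i^\top z)\ge\frac{\|z\|}{\sqrt{2\pi}}-\frac r{10}-o(r)\qquad\text{for all }z\in T.\tag{10}$$

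Suppose that a unit vector $u\in K$ has $\|h\|>r$. Multiplying it by $r/\|h\|$ gives a point $t'v+z\in K$ with $|t'|\le1$, $z\in T$ and $\|z\|\ge r$. The $i$-th constraint of $K$ reads $g_i^\top z\le t'|x_i^\top v|$. So the left side of (10) is at most $6q/d=r/5$. The right side is at least $0.29r-o(r)$, a contradiction. Hence $\|h\|\le r$.

Finally, $t^2=1-\|h+e\|^2=1-o(1)$ for all unit vectors of $K$. These vectors form a connected set that contains $v$, so $t>0$. ∎

### D.3 The Hebbian certificate

**Lemma 4.** *Let $m\le n/L^8$ and $\lambda=\sum_j\tau_js_j$. Overwhelmingly, $\tau_j\lambda^\top D_jXu\ge\frac n7\|u\|$ for all $j\in[m]$ and all $u\in K_j$.*

*Proof.* It suffices to treat one neuron $j$ and unit vectors $u=tv+h+e\in K_j$, decomposed as in Lemma 3. We may assume that $\|X\|\le C\sqrt n$. With $\lambda'=\sum_{j'\ne j}\tau_{j'}s_{j'}$, we have
$$\tau_j\lambda^\top D_jXu=\|\sigma(Xu)\|_1+\tau_j\lambda'^\top D_jX(tv+h+e).$$
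Since $\|u-v\|=o(1)$, the first term is at least $\|\sigma(Xv)\|_1-\sqrt n\,\|X\|\,\|u-v\|\ge n/6-o(n)$. We show that the three remaining terms are $o(n)$, uniformly in $u$.

Given $(X,g,K_j)$, the summands of $\lambda'$ are independent and centered. Let $B$ be a matrix with $n$ rows and at most $d$ columns, determined by $(X,g,K_j)$. Proposition 1 gives $\mathbb E\|B^\top s_{j'}\|^2\le\frac nd\|B\|_F^2$. So by (F4), overwhelmingly,
$$\|B^\top\lambda'\|\le C\sqrt{Lm}\,\|B\|_F+L\sqrt n\,\|B\|.\tag{11}$$

*The term $h$.* Take $B=D_jXP_E$, where $P_E$ is the projection onto $E$. Then $\|B\|\le C\sqrt n$ and $\|B\|_F\le C\sqrt{nJ}$. Since $J^3/d^2\le2L^6$,
$$|\lambda'^\top D_jXh|\le\frac{CJ}d\big(\sqrt{LmnJ}+Ln\big)\le C\sqrt{L^7mn}+CL^3d^{-1/3}n=o(n).$$

*The term $e$.* Take $B=D_jX\xi_i$ for each $i$. By convexity and (11),
$$|\lambda'^\top D_jXe|\le CL^{-2}\big(\sqrt{Lmn}+Ln\big)=o(n).$$

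*The term $v$.* Here we first need a better bound on the individual summands
$$W_{j'}=s_{j'}^\top D_jXv=\tfrac12s_{j'}^\top|Xv|+\tfrac12\langle X^\top s_{j'},v\rangle .$$

Negating rows of $X$ preserves its law, the cells as sets, their axes and the vector $|Xv|$. It negates the corresponding entries of $s_{j'}$. So $s_{j'}^\top|Xv|$ is conditionally a Rademacher sum, and is overwhelmingly at most $C\sqrt{Ln}$ in absolute value.

Next, let $\phi$ be the unit vector in the direction of $X^\top s_{j'}$. Given $(X,g)$, it is independent of $v$. Let $v'$ be the axis of a further independent cell. For every fixed integer $p\ge1$, the Cauchy–Schwarz inequality for tensors gives
$$\mathbb E\big[\langle\phi,v\rangle^{2p}\mid X,g\big]\le\big\|\mathbb E[v^{\otimes2p}\mid X,g]\big\|=\mathbb E\big[\langle v,v'\rangle^{2p}\mid X,g\big]^{1/2}.$$
By Jensen's inequality and item 2 of Lemma 3, $\mathbb E\langle\phi,v\rangle^{2p}\le2(CL/d)^{p/2}$ for large $n$. Hence
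$$\mathbb P\big(|\langle\phi,v\rangle|>d^{-1/8}\big)\le2(CL)^{p/2}d^{-p/4}.$$
As $p$ is arbitrary and $\|X^\top s_{j'}\|\le Cn$, overwhelmingly $|W_{j'}|\le n/L^2$ for all $j'\ne j$.

Given $(X,g,K_j)$, the variables $\tau_{j'}W_{j'}\mathbf 1\{|W_{j'}|\le n/L^2\}$ are independent and centered. By Proposition 1, each has variance at most $Cn$. So (F4) gives, overwhelmingly,
$$|\lambda'^\top D_jXv|\le C\sqrt{Lmn}+n/L=o(n).\qquad∎$$

### D.4 Proof of Theorem 3 and Corollary 1

Note that $n/L^8=n/\log^{16}n$. On the events of Lemma 4 and (F2), every $z=\sum_j\tau_jD_jXu_j\in\mathcal Y$ satisfies
$$\lambda^\top z\ge\frac n7\sum_j\|u_j\|\ge\frac n{7\|X\|}\|z\|\ge c\sqrt n\,\|z\|.$$
On the other hand, Proposition 1 gives $\mathbb E[(\lambda^\top y)^2\mid X]\le m\frac nd\|y\|^2$. Since $y\ne0$, Chebyshev's inequality shows that $\lambda^\top y\ge c\sqrt n\,\|y\|$ has probability $O(m/n)=o(1)$. So $y\notin\mathcal Y$ with high probability, which proves Theorem 3.

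For Corollary 1, recall that items (a) and (b) of Lemma 2 hold for every $\rho$. Proposition 2 with $G=[m]$ and $\nu_j=0$ shows that no non-zero $\lambda$ satisfies $X^\top D_j\lambda=0$ for all $j$. This is the rank statement.

In the interior of the cone, $a_j\ne0$ and $\nabla_{w_j}\mathcal L=\frac{a_j}nX^\top D_j(f_\theta-y)$. A critical point there would thus be an interpolator, which Theorem 3 excludes. ∎

## E Proof of Theorem 4

Draw a uniform cell $K$, a uniform sign $\tau$, and a uniform point $u$ in the intersection of $K$ with the unit ball. Let $z=\tau DXu$. Fix $\lambda\ne0$, and pick $i$ with $\lambda_i\ne0$.

The other hyperplanes cut $x_i^\perp$ into $N(n-1,d-1)$ regions. Each region is the common facet of two cells whose sign vectors differ only at $i$, and these pairs of cells are disjoint. Within a pair, the vectors $X^\top D\lambda$ differ by $\pm\lambda_ix_i$, so at least one of them is non-zero. For such a cell, $\lambda^\top z>0$ with probability $1/2$. Therefore
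$$\mathbb P(\lambda^\top z>0)\ge\frac{N(n-1,d-1)}{2N(n,d)}=\frac1{2(n-1)}\cdot\frac{\sum_{k<d}k\binom{n-1}k}{\sum_{k<d}\binom{n-1}k}\ge\frac{d-1}{4(n-1)}\ge\frac d{8n}.$$
The middle inequality holds because $\binom{n-1}k\ge\binom{n-1}{d-1-k}$ for $(d-1)/2\le k\le d-1$.

Draw one such vector $z_j$ for each neuron, and apply (F6) with $p=d/(8n)$. With probability at least $1-2^{-n}$, every open linear half-space contains some $z_j$. The convex cone generated by the $z_j$ is then $\mathbb R^n$, and it is contained in $\mathcal Y$. ∎

## F Auxiliary results

### Proof of Proposition 1

For $I=\{i_1<\dots<i_{d-1}\}$, define $\chi_I\in\{0,\pm1\}^n$ by
$$\chi_I(i)=\operatorname{sign}\det(x_i,x_{i_1},\dots,x_{i_{d-1}}).$$
This is the sign vector of a generator of the line $\ker X_I$.

*Reduction to lines.* Fix $i\ne i'$ and signs $\epsilon,\epsilon'$. The cells with $(s_i,s_{i'})=(\epsilon,\epsilon')$ correspond to the regions into which the other hyperplanes cut the wedge
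$$W=\{u:\epsilon x_i^\top u>0,\ \epsilon'x_{i'}^\top u>0\}.$$
By (F7), their number equals the number of sets $I\subseteq[n]\setminus\{i,i'\}$ for which $\ker X_I$ meets $W$. By general position, this always happens if $|I|\le d-2$, and never if $|I|\ge d$. If $|I|=d-1$, it happens exactly when $\chi_I(i)\chi_I(i')=\epsilon\epsilon'$.

Summing over the four wedges with weights $\epsilon\epsilon'$ gives
$$\sum_{\text{cells}}s_is_{i'}=2\sum_{|I|=d-1}\chi_I(i)\chi_I(i').$$
Comparing the diagonal entries as well, we obtain
$$\sum_{\text{cells}}ss^\top=2\sum_{|I|=d-1}\chi_I\chi_I^\top+\Big(N-2\binom{n-1}{d-1}\Big)\mathrm{Id}.\tag{12}$$

*The sum over lines.* The signs of the $d\times d$ minors of $X$ are the coordinates of an element $\chi\in\Lambda^d\mathbb R^n$, with $\|\chi\|^2=\binom nd$. For a unit vector $p$, the numbers $\langle p,\chi_I\rangle$ are the coordinates of the interior product $\iota_p\chi$.

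In an orthonormal basis that starts with $p$, the interior product keeps some coordinates of $\chi$ and discards the others. Hence $\|\iota_p\chi\|\le\|\chi\|$, which is the familiar Pauli bound for antisymmetric tensors. This says that $\sum_I\chi_I\chi_I^\top\preceq\binom nd\,\mathrm{Id}$.

Finally, $\binom nd=\frac nd\binom{n-1}{d-1}$ and $2\binom{n-1}{d-1}\le N$. So the largest eigenvalue of (12) is at most
$$N+2\binom{n-1}{d-1}\Big(\frac nd-1\Big)\le\frac nd\,N.\qquad∎$$
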